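\documentclass[11pt]{article}
\usepackage{amsmath, amsfonts, amssymb, amsthm, times}
\usepackage[T1]{fontenc}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem*{remark}{Remark}

\newcommand{\indep}[1]{\underset{#1}{\perp\!\!\!\perp}}
\newcommand{\eqd}{\overset{d}{=}}
\newcommand{\gen}[1]{\langle #1\rangle}
\newcommand{\up}[1]{#1^{\uparrow}}
\def\Z{\mathbb{Z}}\def\R{\mathbb{R}}\def\I{\mathbb{I}}\def\E{\mathbf{E}}
\def\bX{\mathbf{X}}\def\bY{\mathbf{Y}}\def\bS{\mathbf{S}}\def\bU{\mathbf{U}}
\def\BB{\mathcal{B}}\def\CC{\mathcal{C}}\def\DD{\mathcal{D}}\def\EE{\mathcal{E}}
\def\MM{\mathcal{M}}\def\XX{\mathcal{X}}

\begin{document}
\title{A de Finetti-type representation of exchangeable arrays with nested, crossed and free coordinates}
\author{Claude}
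\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Any two coordinates of a DAG-exchangeable array are nested or crossed. We allow a third relation, under which two coordinates generate an infinite tree. We assume finitely many coordinates and one consistency rule between the relations. The resulting symmetry groups include those of separately DAG-exchangeable arrays, and the type-preserving automorphism groups of all right-angled buildings of finite rank with countably infinite panels. We prove that the invariant arrays are exactly the functions of a Markov field built from one probability space with one $\sigma$-field for each coordinate, and we determine when two representations give the same law. Unlike for DAGs, the models in which these $\sigma$-fields are finite need not be dense. Using the negative solution of Connes' embedding problem, we obtain a $\pm1$-valued exchangeable array with six coordinates that is not a limit of such models.
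\end{abstract}

\section{Introduction}\label{sec: intro}

\textit{DAG exchangeability} \cite{JLSY} is a symmetry of random arrays whose coordinates are the vertices of a finite directed acyclic graph (DAG). It covers the separately exchangeable arrays of \cite{Ald81,Hoo} and the hierarchical arrays of \cite{AP}. Lee \cite{Lee} introduced a joint version, in which some coordinates are permuted together. In all these models two coordinates are either \textit{nested} or \textit{crossed}, as in the classical design of experiments (see \cite{BPRS,Jung}). In particular, it does not matter in which order two coordinates are changed. The purpose of this paper is to develop the theory without this commutativity.

Sparse relational data give a reason to do so. Suppose that an observation is indexed by a job, that is, by a worker together with a firm. If every worker has worked at every firm, the index set is a grid. Suppose instead that each worker has seen many firms, but only a tiny fraction of them, so that short cycles are rare. Changing the firm and then the worker now leads to a different job than changing the worker and then the firm, and locally the index set is a tree. We call two such coordinates \textit{free}. If each job is observed in several years, with repeated measurements in each year, then all three relations occur in one array.

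Describing the invariant laws of a given permutation group is a general problem posed in \cite[Section 12]{Ald85}. The representation theorems of \cite{Ack,CT} solve it for large classes of groups by attaching independent uniform variables to the indices; see \cite{BJM} for more recent work. Such a formula already fails for two free coordinates. Aldous treated the infinite tree by means of reversible Markov chains \cite[Section 13]{Ald85}. His result and the following theorem are the closest earlier work that we know of.

Let $(V,\prec)$ be the partial order of a finite DAG, where $u\prec v$ means that $v$ is nested in $u$. We use $\Z$ as the set of labels. An array $(X_\alpha:\alpha\in\Z^V)$ is DAG-exchangeable if its law is preserved by every bijection $\tau$ of $\Z^V$ such that $\alpha|_D=\beta|_D\Leftrightarrow\tau(\alpha)|_D=\tau(\beta)|_D$ for all downward-closed $D\subseteq V$. Throughout, arrays take values in Borel spaces, and the underlying probability space is enlarged when necessary.

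\begin{thm}[\cite{JLSY}]\label{thm: DAG}
If $\bX$ is DAG-exchangeable, then there are a measurable function $f$ and independent uniform variables $U_\beta$ such that almost surely
$$X_\alpha=f\big(U_{\alpha|_D}: D\subseteq V \text{ downward-closed}\big),\qquad \alpha\in\Z^V .$$
\end{thm}

\begin{example}\label{ex: two}
With two coordinates there are three cases.
\begin{itemize}
\item[(a)] {\it Crossed coordinates:} $X_{ij}=f(U,U_i,U'_j,U_{ij})$.
\item[(b)] {\it Nested coordinates:} $X_{ij}=f(U,U_i,U_{ij})$.
\item[(c)] {\it Free coordinates:} The indices are the edges of the tree in which every vertex has countably infinite degree, and the symmetries are the automorphisms preserving each side of the bipartition. Put on the vertices a centered Gaussian field with covariance $\theta^{\,\mathrm{distance}}$, where $0<\theta<1$, and give each edge the value of its endpoint on the first side. This array is invariant. It is not a fixed function of independent uniform variables attached to the whole tree, to the edge and to its two endpoints, since then all pairs of disjoint edges would have the same covariance.
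\end{itemize}
\end{example}

\begin{example}\label{ex: two trees}
Cross two copies of (c). An index is now a pair of edges, that is, a square in a product of two trees. Dependence can travel arbitrarily far, as in (c), but now it does so along many routes, which must give consistent answers. We can ask whether the law is still generated by the distribution of one latent variable attached to one square.
\end{example}

We answer this question for every pattern of nested, crossed and free coordinates that satisfies the rule \eqref{eq: rule} below. The parameter of the representation is a probability space with one $\sigma$-field for each coordinate. Nesting becomes inclusion of $\sigma$-fields, crossing becomes conditional independence, and free coordinates impose no condition (Theorem \ref{thm: main}). We also determine when two parameters give the same law (Theorem \ref{thm: equivalence}), and find all covariance functions (Theorem \ref{thm: covariance}).

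One familiar part of the theory does not survive. Replacing $f$ by step functions in Theorem \ref{thm: DAG} approximates the array by block models with finitely many latent classes. If three mutually free coordinates are crossed with three others, such an approximation can be impossible (Theorem \ref{thm: block}). The obstruction is the difference between the maximal and minimal tensor norms of $C^*$-algebras established by \cite{Kir,JNVWY}.

We only consider symmetries of separate type: distinct coordinates are never identified as they are in \cite{Lee}.

\section{Settings and Main Results}\label{sec: setting}
\subsection{Main Results}

\begin{defi}
A \textbf{mixed DAG} $G=(V,\prec,\leftrightarrow)$ is a finite partially ordered set with a reflexive symmetric relation $\leftrightarrow$, called \textbf{compatibility}, such that
\begin{equation}\label{eq: rule}
u\prec v \text{ and } u\leftrightarrow w \quad\Longrightarrow\quad v\leftrightarrow w .
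\end{equation}
Two vertices are \textbf{crossed} if they are compatible and incomparable, and \textbf{free} if they are not compatible.
\end{defi}

Up to reversing the order, this is an event structure in the sense of \cite{NPW}. A \textbf{clique} is a possibly empty set of pairwise compatible vertices, and $\CC$ denotes the family of upward-closed cliques. By \eqref{eq: rule}, the upward closure of a clique is a clique. In particular $\up v:=\{w:w\succeq v\}$ belongs to $\CC$.

Our index set is the group
$$\I=\gen{\,V \mid uv=vu \text{ whenever } u\leftrightarrow v\,},$$
with identity $e$. We write $\gen A$ for the subgroup generated by $A\subseteq V$. Cosets are always of the form $\alpha\gen A$.

\begin{defi}
A bijection $\tau:\I\to\I$ is a \textbf{$G$-permutation} if
$$\tau\big(\alpha\gen{\up v}\big)=\tau(\alpha)\gen{\up v}\qquad\text{for all }\alpha\in\I,\ v\in V.$$
An array $\bX=(X_\alpha:\alpha\in\I)$ is \textbf{$G$-exchangeable} if $\bX\circ\tau:=(X_{\tau(\alpha)}:\alpha\in\I)$ has the law of $\bX$ for every $G$-permutation $\tau$.
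\end{defi}

Left translations are $G$-permutations. A $G$-permutation permutes the cosets of $\gen A$ for every upward-closed $A$, since $\gen A$ is generated by the subgroups $\gen{\up v}$ with $v\in A$.

\begin{example}
If all vertices are compatible, then $\I=\Z^V$ and we recover DAG exchangeability. If there is no nesting, then $\I$ is the set of chambers of a right-angled building, its panels are the cosets of the groups $\gen v$, and the $G$-permutations are its type-preserving automorphisms \cite{Dav}. Every right-angled building of finite rank with countably infinite panels arises in this way \cite{HP}. Two free vertices give Example \ref{ex: two}(c), and two free pairs crossed with each other give Example \ref{ex: two trees}. The jobs of Section \ref{sec: intro} correspond to two free vertices, a third crossed with both, and a fourth nested in all three.
\end{example}

We need some notation for words. A \textbf{syllable} is a power $v^a$ with $a\neq0$, and $v$ is its letter. A word $v_1^{a_1}\cdots v_k^{a_k}$ is \textbf{reduced} if any two syllables with the same letter $v$ are separated by a syllable whose letter is not compatible with $v$. Every $\alpha\in\I$ has a reduced word, unique up to swapping adjacent syllables with compatible letters (Lemma \ref{lem: words}). Let $|\alpha|$ be its number of syllables. Let $F(\alpha)$ and $L(\alpha)$ be the sets of letters that can come first and last. Both are cliques. For $v\in L(\alpha)$, let $\alpha^{(v)}$ be obtained by deleting the last syllable with letter $v$. We call $\alpha$ a \textbf{prefix} of $\beta$, and write $\alpha\leq\beta$, if some reduced word for $\beta$ begins with the syllables of a reduced word for $\alpha$.

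Sub-$\sigma$-fields are always taken modulo null sets.

\begin{defi}\label{def: system}
A \textbf{latent system} is a Borel probability space $(\Omega,\mu)$ with sub-$\sigma$-fields $(\BB_v:v\in V)$ such that, with $\BB_T:=\bigvee_{w\in T}\BB_w$,
\begin{itemize}
\item[(L1)] $\BB_u\subseteq\BB_v$ whenever $u\prec v$;
\item[(L2)] whenever $T\cup\{v\}$ is a clique, $\BB_v$ and $\BB_T$ are conditionally independent given $\bigvee_{w\in T}(\BB_v\cap\BB_w)$.
\end{itemize}
The system \textbf{has an atlas} if for every $T\in\CC$ there are independent uniform variables $(u^T_C: C\in\CC,\ C\subseteq T)$ on $\Omega$ that generate its $\sigma$-field and satisfy
$$\BB_v=\sigma(u^T_C: v\in C)\qquad\text{for all } v\in T.$$
\end{defi}

One should think of $\BB_v$ as the information that survives a change of the coordinate $v$. Conditions like (L2) are familiar from hypergraph removal \cite{Tao}. Note that (L2) holds for a clique whenever its $\sigma$-fields are generated by subfamilies of one independent family of random elements.

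Let $P_T$ be conditional expectation given $\BB_T$, and put $P_v=P_{\{v\}}$. Choose Borel maps $\pi_v:\Omega\to[0,1]$ generating $\BB_v$. For a clique $T$, let $\nu_T$ be the law of $\pi_T:=(\pi_v:v\in T)$. Fix a regular conditional distribution $\mu_T(y)=\mu(\,\cdot\mid\pi_T=y)$, and a measurable function $g_T$ such that $g_T(y,U)$ has law $\mu_T(y)$ when $U$ is uniform. Given independent uniform variables $\bU=(U_\alpha:\alpha\in\I)$, define the \textbf{resampling array} $\bY$ of the system by recursion on $|\alpha|$:
\begin{equation}\label{eq: recursion}
y_\alpha:=\big(\pi_v(Y_{\alpha^{(v)}}):v\in L(\alpha)\big),\qquad Y_\alpha:=g_{L(\alpha)}(y_\alpha,U_\alpha).
\end{equation}
Thus $Y_e$ has law $\mu$, and each later entry is drawn from $\mu$ given what it shares with earlier entries.

\begin{thm}\label{thm: main}
Let $G$ be a mixed DAG and let $\bX=(X_\alpha:\alpha\in\I)$ take values in a Borel space $\XX$. Then $\bX$ is $G$-exchangeable if and only if there are a latent system, a measurable function $f:\Omega\to\XX$ and a resampling array $\bY$ of the system such that almost surely
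\begin{equation}\label{eq: main}
X_\alpha=f(Y_\alpha),\qquad\alpha\in\I .
\end{equation}
The system can be chosen to have an atlas.
\end{thm}

\begin{example}
Suppose that all vertices are compatible. Then $V\in\CC$, so we may take $\Omega=[0,1]^{\CC}$ with coordinates $u^V_C$. For independent uniform variables $U_\beta$, the array $Y_\alpha=(U_{\alpha|_{V\setminus C}}:C\in\CC)$ satisfies (R1) and (R2) below, so it has the law of the resampling array. We recover Theorem \ref{thm: DAG}.

In Example \ref{ex: two}(c), a latent system is an arbitrary pair of $\sigma$-fields, and the values $\pi_v(Y_\alpha)$ form a Markov chain indexed by the vertices of the tree. In Example \ref{ex: two trees}, there is one $\sigma$-field for each side of a square, and two adjacent sides must be conditionally independent given their intersection. This is a form of the corner condition by which Pickard \cite{Pic} constructed Markov fields on $\Z^2$. By Theorem \ref{thm: main}, it accounts for all invariant arrays on a product of two trees.
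\end{example}

A measure-preserving map $\phi:\Omega\to\Omega'$ between latent systems is a \textbf{factor map} if $P_T(h\circ\phi)=(P'_Th)\circ\phi$ for all cliques $T$ and all bounded measurable $h$. The next result is the counterpart of the equivalence theorem of Hoover and Kallenberg (see \cite[Chapter 7]{Kal05}).

\begin{thm}\label{thm: equivalence}
Two latent systems $\Omega_1,\Omega_2$ with functions $f_i:\Omega_i\to\XX$ give the same law in \eqref{eq: main} if and only if there are a latent system $\Omega$ and factor maps $\phi_i:\Omega\to\Omega_i$ such that $f_1\circ\phi_1=f_2\circ\phi_2$ almost surely.
\end{thm}

A \textbf{$G$-family} consists of orthogonal projections $(p_v:v\in V)$ on a separable real Hilbert space, with $p_u\leq p_v$ for $u\prec v$ and $p_up_v=p_vp_u$ for $u\leftrightarrow v$. For a reduced word $\alpha=v_1^{a_1}\cdots v_k^{a_k}$, put $p(\alpha)=p_{v_1}\cdots p_{v_k}$.

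\begin{thm}\label{thm: covariance}
A function on $\I$ has the form $\alpha\mapsto\E[X_eX_\alpha]$ for a real square-integrable $G$-exchangeable array if and only if it has the form $\alpha\mapsto\gen{x,p(\alpha)x}$ for a $G$-family and a vector $x$.
\end{thm}

We call the array \eqref{eq: main} a \textbf{block model} if every $\BB_v$ is finite. The space $\Omega$ may be infinite, so the entries may carry additional noise. For two crossed vertices these arrays are finite mixtures of stochastic block models. Block models also include the arrays sampled by \eqref{eq: recursion} from a finite data set whose partitions satisfy (L1) and (L2).

\begin{thm}\label{thm: block}
Let $G$ be a mixed DAG.
\begin{itemize}
\item[(a)] If compatibility is transitive, then every $G$-exchangeable array with values in a finite set is a limit in distribution of block models.
\item[(b)] Suppose that $G$ contains two triples of pairwise free vertices, with each vertex of the first crossed with each vertex of the second. Then for every $\varepsilon>0$ there are real numbers $c_\alpha$, only finitely many of them nonzero, such that
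$$\Phi(\bX):=\sum_\alpha c_\alpha\E[X_eX_\alpha]$$
has the following properties on $\pm1$-valued $G$-exchangeable arrays. It always lies in $[0,1]$, it is at most $\varepsilon$ for every block model, and it is at least $1/2$ for some array. In particular, some $\pm1$-valued $G$-exchangeable array is not a limit in distribution of $\pm1$-valued block models, or of their mixtures.
\end{itemize}
\end{thm}

\begin{remark}
Part (b) is similar in spirit to the failure of the Aldous--Lyons conjecture \cite{BCLV}, but it concerns a different kind of approximation. It uses that a block model satisfies (L2) exactly, and we claim nothing about finite structures that satisfy (L2) only approximately. The two parts do not cover all mixed DAGs. For instance, we do not know whether block models are dense in Example \ref{ex: two trees}.
\end{remark}

\subsection{Latent arrays associated to $G$-exchangeable arrays}\label{sec: latent}

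Both directions of Theorem \ref{thm: main} need an argument. The recursion \eqref{eq: recursion} singles out the index $e$, and it is not even evident that $Y_\alpha$ has law $\mu$. The following proposition is proved in Section \ref{sec: resampling}.

\begin{prop}\label{prop: resampling}
The resampling array of a latent system is $G$-exchangeable. Moreover, for all $\alpha\in\I$, $v\in V$ and bounded measurable $h$,
\begin{itemize}
\item[(R1)] $Y_\alpha$ has law $\mu$, and $\pi_v(Y_{\alpha v})=\pi_v(Y_\alpha)$ almost surely;
\item[(R2)] $\E[h(Y_\alpha)\mid Y_\beta:\beta\not\geq\alpha]=(P_{L(\alpha)}h)(Y_\alpha)$.
\end{itemize}
\end{prop}

Conversely, any array satisfying (R1) and (R2) has the law of the resampling array. Indeed, list $\I$ so that every index follows its proper prefixes. Then the conditional law of $Y_\alpha$ given the earlier entries is $\mu_{L(\alpha)}(y_\alpha)$.

\begin{lem}\label{lem: factor}
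Let $\bY,\bY'$ be resampling arrays of latent systems $\Omega,\Omega'$. A measurable map $\phi:\Omega\to\Omega'$ is a factor map if and only if $(\phi(Y_\alpha):\alpha\in\I)\eqd\bY'$.
\end{lem}

\begin{proof}
A factor map pulls $\BB'_v$ back into $\BB_v$. So (R1) and (R2) pass from $\bY$ to its image, which therefore has the law of $\bY'$.

Conversely, suppose that the laws agree. Then $\phi$ preserves measure. If $h'$ is bounded and $\BB'_v$-measurable and $h=h'\circ\phi$, then (R1) and (R2) give
$$\|h\|_2^2=\E[h(Y_e)h(Y_v)]=\|P_vh\|_2^2 ,$$
so $h$ is $\BB_v$-measurable. Hence $\phi$ pulls $\BB'_T$ back into $\BB_T$. It remains to show, for a nonempty clique $T$ and bounded $h'$, that $P'_Th'=0$ implies $P_Th=0$.

Identify $\gen T$ with $\Z^T$. By (R2) for $\bY'$ at the index $(1,\dots,1)$, the product of the $h(Y_z)$ over $z\in\{0,1\}^T$ has mean zero. By exchangeability and Lemma \ref{lem: relabel}, the same holds for any product of two-element subsets of $\Z$ in place of $\{0,1\}^T$. For $v\in T$ let $k_v$ be $\BB_v$-measurable with $|k_v|\leq1$. Since $k_v(Y_z)$ does not depend on $z_v$, one application of Cauchy--Schwarz in each coordinate gives
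$$\Big|n^{-|T|}\sum_{z\in[n]^T}h(Y_z)\prod_{v\in T}k_v(Y_z)\Big|^{2^{|T|}}\leq n^{-2|T|}\sum_{z^0,z^1\in[n]^T}\ \prod_{\omega\in\{0,1\}^T}h(Y_{z^\omega}),$$
where $z^\omega_v=z^{\omega_v}_v$. The right side has mean $O(1/n)$, while the average on the left has mean $\int h\prod_v k_v\,d\mu$. This integral therefore vanishes, and $P_Th=0$.
\end{proof}

Now let $\bX$ be $G$-exchangeable. We follow the idea of \cite{Ald81}, which is to reserve the negative labels and to use the entries that involve them as latent variables. When some coordinates are free, a single passage to negative labels is not enough, and we use arbitrarily long sequences of them.

Let $\lambda:\I\to\Z^V$ be the homomorphism for which $\lambda_v(\alpha)$ is the total exponent of $v$ in $\alpha$. We call $\lambda_v(\alpha)$ the label of $\alpha$ at $v$. For $C\in\CC$ and $a\in\Z^C$, let $\alpha\cdot(C,a)$ be the unique element of $\alpha\gen C$ whose labels on $C$ are given by $a$. We call $(C,a)$ a \textbf{move} on $C$, and call it negative if $a_v<0$ for all $v\in C$. The move on $\emptyset$ is negative and does nothing.

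Let $\MM$ be the countable set of nonempty finite sequences of negative moves, acting on $\I$ from the right. Let $\MM_C$ consist of those that begin with a move on $C$. For $m\in\MM_C$, the index $\alpha\cdot m$ depends only on $\alpha\gen C$. Consequently
\begin{equation}\label{eq: monotone}
e\cdot\MM_{C'}\subseteq e\cdot\MM_C\quad\text{if } C\subseteq C',
\end{equation}
since a move on $C$ can be inserted before a move on $C'$ without effect.

Fix a bijection $\kappa:\Z\to\{0,1,2,\dots\}$ with $\kappa(0)=0$. Lemma \ref{lem: relabel} gives a relabeling $j:\I\to\I$ with $j(e)=e$ and $\lambda_v\circ j=\kappa\circ\lambda_v$, and $\bX\circ j\eqd\bX$. Define the \textbf{latent array} $\bS$ by
$$S_\alpha:=\big(X_{j(\alpha)\cdot m}:m\in\MM\big)\in\Omega:=\XX^{\MM}.$$
Let $\mu$ be the law of $S_e$. Let $\DD_C$ be the $\sigma$-field on $\Omega$ generated by the coordinates in $\MM_C$, and put $\BB_v:=\DD_{\up v}$. By \eqref{eq: monotone}, $\DD_C$ decreases as $C$ increases, and $\DD_\emptyset$ is the whole $\sigma$-field. The key to the representation is the following proposition, proved in Section \ref{sec: key}.

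\begin{prop}\label{prop: key}
\begin{itemize}
\item[(a)] If $C,C_1,\dots,C_n\in\CC$ and their union is a clique, then
\begin{equation}\label{eq: key}
\DD_C\indep{\bigvee_i\DD_{C\cup C_i}}\bigvee_i\DD_{C_i}.
\end{equation}
\item[(b)] The array $\bS$ satisfies (R1) and (R2).
\end{itemize}
\end{prop}

\begin{remark}
The $\sigma$-fields $\DD_C$ cannot be replaced by the invariant $\sigma$-fields of stabilizers, which are used in \cite{Lee}. Let $X_{ij}=\xi_i\eta_j$, where $\xi_i,\eta_j$ are independent fair signs. An event in $\sigma(\bX)$ that is invariant under the stabilizer of row $i$ depends only on $\xi_i$. It is also unchanged when all signs are reversed, so it is trivial. The same holds for columns, and yet $X_{11}X_{12}X_{21}X_{22}=1$. Thus Proposition 2.10 of \cite{Lee} does not hold as stated. The example does not contradict the representation by uniform variables in that paper, and we use no result from it.
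\end{remark}

\begin{proof}[Proof of Theorem \ref{thm: main}]
Proposition \ref{prop: resampling} gives the ``if'' direction. For the converse, consider the system constructed above. It satisfies (L1) because $u\prec v$ implies $\up v\subseteq\up u$. To obtain (L2), apply \eqref{eq: key} to $\up v$ and the sets $\up w$ with $w\in T$, and note that
$$\bigvee_{w\in T}\DD_{\up v\cup\up w}\subseteq\bigvee_{w\in T}(\BB_v\cap\BB_w)\subseteq\BB_T.$$
By Proposition \ref{prop: key}(b), $\bS$ has the law of the resampling array. Let $f$ be the coordinate of $\Omega$ given by the move on $\emptyset$. Then $f(S_\alpha)=X_{j(\alpha)}$, so \eqref{eq: main} holds in distribution.

To obtain an atlas, pass to $\Omega'=\Omega\times[0,1]^{\CC}$, with new independent uniform coordinates $t_C$, and put
$$\DD'_C:=\DD_C\otimes\sigma(t_{C'}:C'\supseteq C),\qquad \BB'_v:=\DD'_{\up v}.$$
Relation \eqref{eq: key} holds in both factors, hence in the product. So $\Omega'$ is a latent system, and its projection to $\Omega$ is a factor map. By Lemma \ref{lem: factor} it represents the same law.

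Fix $T\in\CC$. For $C\in\CC$ with $C\subseteq T$, let $\EE_C$ be the join of the $\DD'_{C'}$ over $C\subsetneq C'\subseteq T$. The variable $t_C$ is $\DD'_C$-measurable and independent of $\EE_C$. By Lemma \ref{lem: complement}, $\DD'_C=\EE_C\vee\sigma(u^T_C)$ for a uniform variable $u^T_C$ independent of $\EE_C$. By \eqref{eq: key}, $u^T_C$ is even independent of the join of all $\DD'_{C'}$ with $C'\subseteq T$ and $C'\not\subseteq C$. Listing the sets $C$ by decreasing size, we see that the $u^T_C$ are independent and that $\DD'_C=\sigma(u^T_{C'}:C\subseteq C'\subseteq T)$. The cases $C=\emptyset$ and $C=\up v$ are the requirements for an atlas.

We have shown that $\bX$ has the law of the function of $\bU$ given by \eqref{eq: recursion} and \eqref{eq: main}. By the transfer theorem \cite[Corollary 6.11]{Kal02}, $\bU$ can be chosen so that equality holds almost surely.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: equivalence}]
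The ``if'' direction follows from Lemma \ref{lem: factor}. Conversely, couple the resampling arrays $\bY^1,\bY^2$ so that they produce the same $\bX$ and are conditionally independent given $\bX$. These requirements determine the law of the coupling, and $(\bY^1\circ\tau,\bY^2\circ\tau)$ also meets them for every $G$-permutation $\tau$. So the array of pairs is $G$-exchangeable. Theorem \ref{thm: main} writes it as $(\phi_1(Y_\alpha),\phi_2(Y_\alpha))$. Then $f_1\circ\phi_1=f_2\circ\phi_2$ almost surely, and the $\phi_i$ are factor maps by Lemma \ref{lem: factor}.
\end{proof}

\subsection{Covariances and block models}

\begin{proof}[Proof of Theorem \ref{thm: covariance}]
In a latent system the operators $P_v$ form a $G$-family on $L^2(\mu)$, by (L1) and by (L2) with $|T|=1$. We claim that for $h,k\in L^2(\mu)$,
\begin{equation}\label{eq: covariance}
\E[h(Y_e)k(Y_\alpha)]=\gen{h,P(\alpha)k}.
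\end{equation}
This is clear for $\alpha=e$. Otherwise write $\alpha=\beta v^a$ with $a\neq0$ and $v\notin L(\beta)=F(\beta^{-1})$. Then $\beta^{-1}\not\geq v^a$. Translation invariance, (R2) and (R1) give
$$\E[h(Y_e)k(Y_\alpha)]=\E[h(Y_{\beta^{-1}})k(Y_{v^a})]=\E[h(Y_{\beta^{-1}})(P_vk)(Y_e)]=\E[h(Y_e)(P_vk)(Y_\beta)].$$
So \eqref{eq: covariance} follows by induction. Together with Theorem \ref{thm: main}, it proves the ``only if'' direction.

Conversely, take a $G$-family on $H$. Let $(\xi(x):x\in H)$ be a centered Gaussian process with $\E[\xi(x)\xi(x')]=\gen{x,x'}$, and let $\BB_v=\sigma(\xi(x):x\in p_vH)$. Condition (L1) is clear. The projections in a clique commute, and the restrictions of $\xi$ to their joint eigenspaces are independent. Each $\BB_v$ in the clique is generated by some of these restrictions, so (L2) holds. We call this the Gaussian system of the family. Since $P_v\xi(x)=\xi(p_vx)$, the function $f=\xi(x)$ gives the required array.
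\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: block}(a)]
Take a representation with an atlas. Each compatibility class $T$ belongs to $\CC$. For $v\in T$ put $\BB^n_v=\sigma(\lfloor2^nu^T_C\rfloor:v\in C)$. These finite $\sigma$-fields increase to $\BB_v$. They form a latent system on $(\Omega,\mu)$, since every clique lies in one class. Let $\bY^n$ be its resampling array. It suffices to prove that
$$\E\prod_{\alpha\in A}h_\alpha(Y^n_\alpha)\longrightarrow\E\prod_{\alpha\in A}h_\alpha(Y_\alpha)$$
for every finite prefix-closed set $A$ and all bounded measurable $h_\alpha$.

We use induction on $|A|$, the case $A=\{e\}$ being trivial. Let $\alpha$ be maximal in $A$. By (R2), we may replace $h_\alpha$ by $P^n_{L(\alpha)}h_\alpha$ on the left and by $P_{L(\alpha)}h_\alpha$ on the right. The former converges to the latter in $L^1(\mu)$. Approximate the latter in $L^1(\mu)$ by a finite sum of products $\prod_{v\in L(\alpha)}k_v$, with each $k_v$ measurable with respect to $\BB^r_v$ for some $r$. All entries have law $\mu$, so the resulting errors are small uniformly for large $n$. For $n\geq r$, (R1) allows us to evaluate $k_v$ at $\alpha^{(v)}$ instead of $\alpha$ on both sides. The inductive hypothesis for $A\setminus\{\alpha\}$ completes the proof.
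\end{proof}

The next proof uses Gaussian processes to pass from unitary representations to invariant measures. For measure-preserving actions of countable groups this is a known way to obstruct approximation by finite actions; see \cite{Kec}.

\begin{proof}[Proof of Theorem \ref{thm: block}(b)]
Let $\Lambda_0$ be the free product of three groups of order two, and let $\Lambda=\Lambda_0\times\Lambda_0$. Index its six generators by the six given vertices. Every $G$-family defines an orthogonal representation $\varrho$ of $\Lambda$, in which the generator $v$ acts as $2p_v-1$. By Lemma \ref{lem: Connes}, there is $b\in\R[\Lambda]$ of norm $1$ in $C^*(\Lambda)$ whose norm in every finite-dimensional unitary representation is at most $\sqrt\varepsilon$.

Expand $\varrho(b^*b)$ as a polynomial in the $p_v$. If a monomial is not a reduced word, two equal projections can be brought together and one of them deleted. Hence $\varrho(b^*b)=\sum_\alpha c_\alpha p(\alpha)$, with coefficients that do not depend on the family. By Theorem \ref{thm: main} and \eqref{eq: covariance},
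$$\Phi(\bX)=\|\varrho(b)f\|_2^2\in[0,1],$$
where $\varrho$ is now the representation on $L^2(\mu)$ and $\|f\|_2=1$.

In a block model, $L^2(\BB_V)$ is a finite-dimensional invariant subspace. All $P_v$ vanish on its orthogonal complement, where $\varrho$ is therefore a multiple of a one-dimensional representation. Thus $\Phi(\bX)\leq\varepsilon$.

On the other hand, there are a unitary representation $\varrho_0$ of $\Lambda$ on a separable space $H$ and a unit vector $x$ with $\|\varrho_0(b)x\|^2\geq\pi/4$. Regard $H$ as a real Hilbert space, and put $p_v=(1+\varrho_0(v))/2$ for the six vertices. These vertices are pairwise incomparable. For any other vertex $v$, put $p_v=1$ if $v$ lies above one of the six, and $p_v=0$ otherwise. This is a $G$-family. In its Gaussian system take $f=\operatorname{sign}\xi(x)$. The subspace $\xi(H)$ and its orthogonal complement are invariant under every $P_v$, and the projection of $f$ onto $\xi(H)$ is $\sqrt{2/\pi}\,\xi(x)$. Hence
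$$\Phi(\bX)\geq\frac2\pi\|\varrho_0(b)x\|^2\geq\frac12 .$$
Finally, $\Phi$ is a continuous affine function of the law on $\{-1,1\}^{\I}$. Taking $\varepsilon<1/2$ gives the last assertion.
\end{proof}

\section{Proof of Proposition \ref{prop: key}}\label{sec: key}

We apply Lemma \ref{lem: contraction} to two relabelings, each of which fixes many entries and pushes others into the negative labels. By Lemma \ref{lem: relabel}, a relabeling $\psi$ with labels $\ell=\lambda\circ\psi$ preserves the law of $\bX$ and satisfies
\begin{equation}\label{eq: moves}
\psi(\beta)=\psi(\alpha)\cdot\big(C,\ell(\beta)|_C\big)\qquad\text{whenever } C\in\CC,\ \beta\in\alpha\gen C.
\end{equation}
Fix $r\geq1$ and an injection $\iota$ of $\Z$ into the negative integers that fixes $-1,\dots,-r$. Call $m\in\MM$ \textbf{small} if it uses only these $r$ labels. Every finite subset of $\MM$ consists of small sequences once $r$ is large.

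\begin{proof}[Proof of (a)]
Let $\ell_v=\iota\circ\lambda_v$ for $v\in C$ and $\ell_v=\lambda_v$ otherwise. Let $m_0$ be the move on $C$ with all labels equal to $\iota(0)$, and let $\psi$ be the relabeling with labels $\ell$ and $\psi(e)=e\cdot m_0$. By \eqref{eq: moves},
$$\psi(e\cdot m)=e\cdot m_0\cdot m',\qquad m\in\MM,$$
where $m'$ is obtained from $m$ by applying $\iota$ to all labels at vertices of $C$.

If $m\in\MM_C$ is small, then $m'=m$ and $m_0$ has no effect, so $\psi$ fixes $e\cdot m$. If $m\in\MM_{C_i}$, then $m_0$ and the first move of $m'$ combine to a negative move on $C\cup C_i$. Thus $\psi$ maps $B:=\bigcup_ie\cdot\MM_{C_i}$ into $A:=\bigcup_ie\cdot\MM_{C\cup C_i}$, and $A\subseteq B$ by \eqref{eq: monotone}. By Lemma \ref{lem: contraction}, the family of entries $X_{e\cdot m}$ with small $m\in\MM_C$ is conditionally independent of $\bX_B$ given $\bX_A$. Since $r$ is arbitrary, \eqref{eq: key} follows.
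\end{proof}

\begin{proof}[Proof of (b)]
We first show that the law of $\bS$ is invariant under left translations. Fix $\gamma\in\I$. Let $s_v$ be the permutation of $\Z$ that fixes the negative integers and sends $\kappa(n)$ to $\kappa(n+\lambda_v(\gamma))$. Let $\tau$ be the relabeling with labels $s_v\circ\lambda_v$ and $\tau(e)=j(\gamma)$. The maps $\alpha\mapsto\tau(j(\alpha))$ and $\alpha\mapsto j(\gamma\alpha)$ agree by the uniqueness in Lemma \ref{lem: relabel}. Also, $\tau$ commutes with negative moves by \eqref{eq: moves}. Hence the latent array of $\bX\circ\tau$ is $(S_{\gamma\alpha}:\alpha\in\I)$, which proves the invariance.

In particular, each $S_\alpha$ has law $\mu$. Since $j(\alpha v)\in j(\alpha)\gen{\up v}$, the entries $S_\alpha$ and $S_{\alpha v}$ agree on $\MM_{\up v}$. This proves (R1).

By Lemma \ref{lem: words}, $\beta\not\geq\alpha$ if and only if $F(\alpha^{-1}\beta)$ meets $L(\alpha)$. By translation invariance, (R2) therefore reduces to
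\begin{equation}\label{eq: at e}
\E\big[h(S_e)\mid S_\beta:F(\beta)\cap T\neq\emptyset\big]=(P_Th)(S_e)
\end{equation}
for all cliques $T$. To prove this, define
$$\ell_w(\alpha):=\begin{cases}0&\text{if a reduced word for $\alpha$ has no letter }u\preceq w,\\ \iota(\lambda_w(\alpha))&\text{otherwise.}\end{cases}$$
The first case says that $\alpha$ lies in the subgroup generated by $\{u:u\not\preceq w\}$. So $\ell_w(\alpha v)=\ell_w(\alpha)$ unless $v\preceq w$. A coset of $\gen w$ meets this subgroup at most once, so $\ell_w$ is injective on that coset. Let $\psi$ be the relabeling with labels $\ell$ and $\psi(e)=e$. It has two properties.
\begin{enumerate}
\item We have $\psi(\alpha\cdot m)=\psi(\alpha)\cdot\iota(m)$ for all $m\in\MM$, where $\iota(m)$ is obtained by applying $\iota$ to every label. Indeed, after a negative move on $C$ the index has a nonzero label at each $w\in C$, and so it contains the letter $w$. Now use \eqref{eq: moves}.
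\item If $v\in F(\gamma)$, then $\psi(\gamma)\in e\cdot\MM_{\up v}$. To see this, follow a reduced word for $\gamma$ that begins with the letter $v$. After a syllable with letter $u$, the current prefix $\delta$ contains $u$, so $\ell_w(\delta)<0$ for all $w\succeq u$. By \eqref{eq: moves}, the image of this step is a negative move on $\up u$.
\end{enumerate}
Put
$$A:=\bigcup_{v\in T}e\cdot\MM_{\up v},\qquad B:=A\cup\bigcup_{\beta:\,F(\beta)\cap T\neq\emptyset}j(\beta)\cdot\MM .$$
The map $j$ changes only the exponents of a reduced word and keeps them nonzero, so $F(j(\beta))=F(\beta)$. The two properties now show that $\psi(B)\subseteq A$, and that $\psi$ fixes $e\cdot m$ for every small $m$. By Lemma \ref{lem: contraction}, and since $r$ is arbitrary,
$$\E[h(S_e)\mid\bX_B]=\E[h(S_e)\mid\bX_A]=(P_Th)(S_e).$$
The conditioning $\sigma$-field in \eqref{eq: at e} is contained in $\sigma(\bX_B)$. It contains $\sigma(\bX_A)$, as we see by taking $\beta=v\in T$ and using (R1). This proves \eqref{eq: at e}.
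\end{proof}

\section{Proof of Proposition \ref{prop: resampling}}\label{sec: resampling}

The main step is to move the starting point of the recursion by one syllable. Call $\alpha$ \textbf{good} if $y_\alpha$ has law $\nu_{L(\alpha)}$. In this case $Y_\alpha$ has law $\mu$, and $\pi_{L(\alpha)}(Y_\alpha)=y_\alpha$ almost surely.

Fix a syllable $\rho=v^a$, and let $N=\{w\neq v:w\leftrightarrow v\}$. For $\beta\in\gen N$, put $T=L(\beta)$, so that $L(\rho\beta)=T\cup\{v\}$, and write
\begin{equation}\label{eq: two inputs}
y=\big(\pi_w(Y_{\beta^{(w)}}):w\in T\big),\qquad y'=\big(\pi_w(Y_{\rho\beta^{(w)}}):w\in T\big).
\end{equation}
Let $K(y)$ be the law of $\pi_v$ under $\mu_T(y)$.

\begin{lem}\label{lem: kernel}
Suppose that $\beta^{(w)}$ and $\rho\beta^{(w)}$ are good for all $w\in T$, and that $y$ and $y'$ both have law $\nu_T$. Then $K(y)=K(y')$ almost surely.
\end{lem}

\begin{proof}
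Choose Borel functions $\theta_w$ such that $\theta_w\circ\pi_w$ generates $\BB_v\cap\BB_w$. By (L2), outside a $\nu_T$-null set $K(y)$ is a function of $(\theta_w(y_w):w\in T)$. Each $\theta_w\circ\pi_w$ is $\mu$-almost surely a function of $\pi_v$. By goodness, $Y_{\beta^{(w)}}$ and $Y_{\rho\beta^{(w)}}$ have law $\mu$ and the same image under $\pi_v$. Hence $\theta_w(y_w)=\theta_w(y'_w)$ almost surely.
\end{proof}

\begin{lem}\label{lem: flip}
Suppose that $A\subseteq\I$ and $\rho^{-1}A$ are prefix-closed, and that every element of $A$ is good. Then $(Y_\alpha:\alpha\in A)\eqd(Y_{\rho^{-1}\alpha}:\alpha\in A)$.
\end{lem}

\begin{proof}
Write $Y'_\alpha=Y_{\rho^{-1}\alpha}$ and $R=A\cap\gen N$. Each $\beta\in\gen N$ is a prefix of both $\rho\beta$ and $\rho^{-1}\beta$, so $A\cap\rho\gen N=\rho R$.

We first compare the two arrays on $R\cup\rho R$. List $R$ so that every index follows its proper prefixes, and reveal the entries at $\beta$ and $\rho\beta$ together. Assume inductively that the earlier pairs have the same joint law in the two arrays. They determine $y$ and $y'$ by the formulas \eqref{eq: two inputs}, and both of these have law $\nu_T$ because $\beta$ and $\rho\beta$ are good. In $\bY$, the entry at $\beta$ is drawn first, from $\mu_T(y)$. If $z$ is its image under $\pi_v$, the entry at $\rho\beta$ is then drawn from $\mu_{T\cup\{v\}}(y',z)$. So the conditional law of the new pair is almost surely
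$$\int\mu_{T\cup\{v\}}(y,z)\otimes\mu_{T\cup\{v\}}(y',z)\ K(y)(dz).$$
In $\bY'$, the entry at $\rho\beta$ is drawn first, and we obtain the same formula with $K(y')$ in place of $K(y)$. The two laws agree by Lemma \ref{lem: kernel}.

Now let $\alpha\in A\setminus(R\cup\rho R)$. Left multiplication by $\rho^{-1}$ adds, alters or deletes a first syllable with letter $v$. Adding or deleting it affects the last syllables only if the rest of the word lies in $\gen N$, and we have excluded these cases. Thus $L(\rho^{-1}\alpha)=L(\alpha)$. Moreover, for $w\in L(\alpha)$ we have $\rho\,(\rho^{-1}\alpha)^{(w)}=\alpha^{(w)}$, with one exception: if $w=v$ and $\alpha=v^b\beta$ with $\beta\in R$, then the two sides are $\rho\beta$ and $\beta$. In that case the recursion uses only the image under $\pi_v$, which is almost surely the same at $\beta$ and $\rho\beta$. So in both arrays the remaining entries are generated from those on $R\cup\rho R$ by the same rule, with fresh uniform variables.
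\end{proof}

\begin{lem}\label{lem: good}
Every index is good.
\end{lem}

\begin{proof}
We use induction on $|\alpha|$. Indices with $|\alpha|\leq1$ are good. Let $|\alpha|\geq2$.

Suppose first that some first syllable $\rho=v^a$ of $\alpha$ is not a last syllable. Let $A$ be the set of proper prefixes of $\alpha$. We check that $\rho^{-1}A$ is prefix-closed. Let $\gamma\in A$. If $\gamma$ contains the syllable $\rho$, then $\delta\leq\rho^{-1}\gamma$ implies $\rho\delta\leq\gamma$. Otherwise $\gamma\in\gen N$, and the prefixes of $\rho^{-1}\gamma$ are the elements $\rho^{-1}\delta$ and $\delta$ with $\delta\leq\gamma$. Here $\delta\in A$. Also $\rho\delta$ is a prefix of $\alpha$, and it is proper because $\rho$ is one of its last syllables. So Lemma \ref{lem: flip} applies. Since $\alpha$ and $\rho^{-1}\alpha$ have the same last syllables, it gives $y_\alpha\eqd y_{\rho^{-1}\alpha}$. The index $\rho^{-1}\alpha$ is shorter, hence good, and so $\alpha$ is good.

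Otherwise all syllables of $\alpha$ commute. Write $\alpha=\rho\beta$ with $\rho=v^a$ and $\beta\in\gen N$, and use the notation \eqref{eq: two inputs}. Let $R$ be the set of proper prefixes of $\beta$. Lemma \ref{lem: flip} applies to $A=R\cup\rho R$ and gives $y'\eqd y$. Since $\beta$ is good, both have law $\nu_T$. Given the entries on $A$, the variable $z=\pi_v(Y_\beta)$ has law $K(y)$, which equals $K(y')$ by Lemma \ref{lem: kernel}. Therefore $y_\alpha=(y',z)$ has law $\nu_{T\cup\{v\}}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop: resampling}]
Each coset of $\gen v$ has one element $\alpha_0$ with $v\notin L(\alpha_0)$, and $\alpha^{(v)}=\alpha_0$ for all its other elements. So Lemma \ref{lem: good} gives (R1). The entry $Y_\beta$ depends only on the $U_\gamma$ with $\gamma\leq\beta$. Hence $U_\alpha$ is independent of $(Y_\beta:\beta\not\geq\alpha)$, which gives (R2). Lemma \ref{lem: flip} with $A=\I$ shows that the law of $\bY$ is invariant under left translations.

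We prove $G$-exchangeability by induction on $|V|$, the case $V=\emptyset$ being trivial. Choose a minimal vertex $v$, let $N$ be as above, and let $G'$ be the mixed DAG induced on $V'=V\setminus\{v\}$. Consider the tree of sheets and hinges in Lemma \ref{lem: tree}. The sets $V'$ and $N\cup\{v\}$ are upward-closed, the second by \eqref{eq: rule}. So every $G$-permutation induces an automorphism of this tree. For a hinge $H$, put $Z_H=(\pi_v(Y_\alpha):\alpha\in H)$. The array $\bY$ has the following properties.
\begin{enumerate}
\item For every $\gamma\in\I$, the array $(Y_{\gamma\beta}:\beta\in\gen{V'})$ has the law of the resampling array for $G'$.
\item The value $\pi_v(Y_\alpha)$ is almost surely constant on each coset of $\gen{\up v}$. In particular, $Z_H$ can be read from any sheet that meets $H$.
\item If $W$ is the union of the sheets in one component of the tree with $H$ removed, then $\bY_W$ and $\bY_{\I\setminus W}$ are conditionally independent given $Z_H$.
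\end{enumerate}
The first follows from \eqref{eq: recursion} and translation invariance, and the second from (R1) and (L1). For the third, translation invariance lets us assume that $e\in H\cap W$. Then $W=\{\alpha:v\notin F(\alpha)\}$ by Lemma \ref{lem: tree}, and this set is prefix-closed. For $\alpha\notin W$, we can have $\alpha^{(w)}\in W$ only if $w=v$ and $\alpha\in H$. So $\bY_{\I\setminus W}$ is a function of $Z_H$ and $\bU_{\I\setminus W}$. Since $\bU_{\I\setminus W}$ is independent of $\bY_W$, the third property follows.

These three properties determine the law of an array. To see this, list the sheets so that each sheet $E$ after the first shares a hinge $H$ with an earlier one. No earlier sheet lies in the component of $E$ in the tree with $H$ removed. By the second and third properties, the conditional law of $\bY_E$ given the earlier sheets is its conditional law given $Z_H$, and the earlier sheets determine $Z_H$. This conditional law is fixed by the first two properties.

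Finally, let $\tau$ be a $G$-permutation. The array $\bY\circ\tau$ has the second and third properties, since $\tau$ preserves the cosets of $\gen{\up v}$ and the tree. It also has the first, by the inductive hypothesis, because $\beta\mapsto\tau(\gamma)^{-1}\tau(\gamma\beta)$ is a $G'$-permutation. Hence $\bY\circ\tau\eqd\bY$.
\end{proof}

\appendix
\section{Supplementary Lemmas}

We collect the facts about words, conditioning and $C^*$-norms used above. The first lemma restates the normal form theorem for graph products of groups.

\begin{lem}[\cite{Gre}]\label{lem: words}
Every $\alpha\in\I$ has a reduced word, unique up to swaps of adjacent syllables with compatible letters. Order its syllables by placing an earlier one below a later one whenever their letters are equal or free, and taking the transitive closure. Then:
\begin{itemize}
\item the first syllables are the minimal ones, the last syllables are the maximal ones, and the prefixes correspond to the downward-closed sets of syllables;
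\item left multiplication by a syllable adds, alters or deletes a first syllable with the same letter, and right multiplication does the same with a last syllable;
\item $\alpha\leq\alpha\beta$ if and only if $L(\alpha)\cap F(\beta)=\emptyset$;
\item $\gen A$ consists of the elements whose letters lie in $A$, and it is the index group of the mixed DAG induced on $A$.
\end{itemize}
\end{lem}

\begin{lem}\label{lem: tree}
Fix $v\in V$ and let $N=\{w\neq v:w\leftrightarrow v\}$. Call the cosets of $\gen{V\setminus\{v\}}$ \textbf{sheets} and the cosets of $\gen{N\cup\{v\}}$ \textbf{hinges}. Joining a sheet to a hinge when they intersect gives a tree. A coset of $\gen v$ in a hinge meets each adjacent sheet exactly once. If the hinge containing $e$ is removed, then the sheets in the same component as the sheet of $e$ have union $\{\alpha:v\notin F(\alpha)\}$.
\end{lem}

\begin{proof}
By its presentation, $\I$ is the amalgamated product of $\gen{V\setminus\{v\}}$ and $H:=\gen N\times\gen v$ over $\gen N$. The graph is the Bass--Serre tree of this amalgam \cite{Ser}, and the sheets adjacent to $H$ are the distinct cosets $v^b\gen{V\setminus\{v\}}$ with $b\in\Z$. This gives the first two assertions. Let $b(\alpha)$ be the exponent of the first syllable with letter $v$ if $v\in F(\alpha)$, and $0$ otherwise. Right multiplication by a syllable changes $b(\alpha)$ only if its letter is $v$ and $\alpha\in H$. So $b$ is constant on every sheet and on every hinge other than $H$. The components of the tree with $H$ removed are therefore given by the level sets of $b$.
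\end{proof}

Without nesting, the next lemma is a version of the correspondence between automorphisms of right-angled buildings and legal colorings; see \cite{DSS}.

\begin{lem}\label{lem: relabel}
Let $\ell:\I\to\Z^V$ be such that $\ell_w(\alpha v)=\ell_w(\alpha)$ unless $v\preceq w$, and such that each $\ell_w$ is injective on every coset of $\gen w$. Let $\gamma\in\I$ satisfy $\lambda(\gamma)=\ell(e)$. Then there is a unique map $\psi:\I\to\I$, called a \textbf{relabeling}, with
$$\psi(e)=\gamma,\qquad\lambda\circ\psi=\ell,\qquad\psi(\alpha\gen C)\subseteq\psi(\alpha)\gen C\quad(\alpha\in\I,\ C\in\CC).$$
On every finite set, $\psi$ agrees with a $G$-permutation. In particular, $\bX\circ\psi\eqd\bX$ for every $G$-exchangeable array $\bX$.
\end{lem}

\begin{proof}
The requirements force $\psi(\alpha v)=\psi(\alpha)c(\alpha,v)$, where
$$c(\alpha,v):=\prod_{w\succeq v}w^{\ell_w(\alpha v)-\ell_w(\alpha)}.$$
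If $u\leftrightarrow v$, then $c(\alpha,u)c(\alpha u,v)=c(\alpha,v)c(\alpha v,u)$. Indeed, both sides lie in $\gen{\up u\cup\up v}$, where $\lambda$ is injective, and both have image $\ell(\alpha uv)-\ell(\alpha)$. So the rule respects the defining relations of $\I$ and defines the required map.

Suppose first that each $\ell_w$ maps every coset of $\gen w$ onto $\Z$. On a coset of $\gen C$ with $C\in\CC$, the function $\ell_w$ for $w\in C$ depends only on the coordinates $v\preceq w$, and it is bijective in the coordinate $w$. So $\psi$ maps $\alpha\gen C$ bijectively onto $\psi(\alpha)\gen C$. Let $\alpha*v$ be the element of $\alpha\gen{\up v}$ with image $\psi(\alpha)v$. The maps $\alpha\mapsto\alpha*v$ are bijections. They commute for compatible $u,v$, as we see by taking $C=\up u\cup\up v$. They therefore define a right action of $\I$ on itself. Every coset of every $\gen{\up v}$ lies in one orbit, so this action is transitive. Since $\psi(e*\beta)=\gamma\beta$ for all $\beta$, the map $\psi$ is bijective, and hence a $G$-permutation.

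In general, fix a finite prefix-closed set $A$. The restriction of $\psi$ to $A$ is determined by $\gamma$ and $\ell|_A$. So it suffices to modify each $\ell_w$ outside $A$ so that it falls under the previous case. We work separately in each coset of the subgroup generated by $\{u:u\not\prec w\}$, using its tree of sheets and hinges for the vertex $w$. There the hypotheses say exactly that $\ell_w$ is a labeling of the sheets that is injective around each hinge. Keep the labels on a nonempty finite subtree containing all sheets that meet $A$, and erase the others. Now proceed outward, one hinge at a time. When a hinge is reached, only finitely many adjacent sheets are labeled, and their labels are distinct. So the labeling extends to a bijection from its adjacent sheets onto $\Z$.
\end{proof}

The following is a form of \cite[Lemma 1.3]{Kal05}. We write $\bX_A=(X_\alpha:\alpha\in A)$.

\begin{lem}\label{lem: contraction}
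Suppose that $\bX\circ\psi\eqd\bX$, that $\psi$ fixes every element of $D$, and that $\psi(B)\subseteq A\subseteq B$. Then $\bX_D$ and $\bX_B$ are conditionally independent given $\bX_A$.
\end{lem}

\begin{proof}
If $\zeta$ is a bounded function of $\bX_D$, then
$$\|\E[\zeta\mid\bX_B]\|_2=\|\E[\zeta\mid\bX_{\psi(B)}]\|_2\leq\|\E[\zeta\mid\bX_A]\|_2 .$$
Since $A\subseteq B$, this forces $\E[\zeta\mid\bX_B]=\E[\zeta\mid\bX_A]$.
\end{proof}

\begin{lem}\label{lem: complement}
Let $\EE\subseteq\DD$ be sub-$\sigma$-fields of a Borel probability space. If some $\DD$-measurable uniform variable is independent of $\EE$, then $\DD=\EE\vee\sigma(u)$ for a uniform variable $u$ independent of $\EE$.
\end{lem}

\begin{proof}
Let $\zeta$ be a real variable generating $\DD$. Its conditional law given $\EE$ is almost surely atomless, since a function of $\zeta$ is conditionally uniform. Let $u$ be the conditional distribution function of $\zeta$, evaluated at $\zeta$. Then $u$ is conditionally uniform, and $\zeta$ is almost surely the conditional quantile at level $u$.
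\end{proof}

The last lemma rests on the following theorem, which we cite. For the free group $\mathbb F$ of countably infinite rank, the canonical surjection
\begin{equation}\label{eq: Kirchberg}
C^*(\mathbb F\times\mathbb F)=C^*(\mathbb F)\otimes_{\max}C^*(\mathbb F)\longrightarrow C^*(\mathbb F)\otimes_{\min}C^*(\mathbb F)
\end{equation}
is not injective. Here $C^*$ denotes the full group $C^*$-algebra. Kirchberg \cite{Kir} showed that injectivity is equivalent to a positive answer to Connes' embedding problem, and that problem was answered in the negative by Ji, Natarajan, Vidick, Wright and Yuen \cite{JNVWY}.

\begin{lem}\label{lem: Connes}
Let $\Lambda_0$ be the free product of three groups of order two, and let $\Lambda=\Lambda_0\times\Lambda_0$. For every $\delta>0$ there is $b\in\R[\Lambda]$ of norm $1$ in $C^*(\Lambda)$ that has norm at most $\delta$ in every finite-dimensional unitary representation.
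\end{lem}

\begin{proof}
Take an element $a$ of norm $1$ in the kernel of \eqref{eq: Kirchberg}. A finite-dimensional unitary representation of $\mathbb F\times\mathbb F$ is a direct sum of tensor products, so it annihilates $a$. The group $\Lambda$ contains $\mathbb F\times\mathbb F$, and an inclusion of discrete groups induces an isometric inclusion of full $C^*$-algebras \cite[Section 2.5]{BO}. Thus $a$ has norm $1$ in $C^*(\Lambda)$ and vanishes in all its finite-dimensional representations.

Choose $b_1,b_2\in\R[\Lambda]$ with $\|a-b_1-ib_2\|\leq\eta$. The complex conjugate of a finite-dimensional representation is again one, so both $b_1\pm ib_2$, and hence both $b_1$ and $b_2$, have norm at most $\eta$ in every such representation. One of $b_1,b_2$ has norm at least $(1-\eta)/2$ in $C^*(\Lambda)$. Normalize it and take $\eta$ small.
\end{proof}

\end{document}
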